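# Lyapunov Exponents and the Cost of Small Ensembles in Levenberg–Marquardt Methods for Data Assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergou, Gratton, and Vicente solve the weak-constraint 4DVAR problem by a Levenberg–Marquardt method whose steps come from an ensemble of $N$ members, drawn afresh at each iteration and propagated by the linearized model over the whole window, without localization. They leave open the case where $N$ does not exceed the number $d$ of unknowns. We show that, in this case, a descent method taking their steps needs $\Omega(\epsilon^{-(d-N+1)})$ iterations to come within $\epsilon$ of a minimizer whose initial state differs from the background. A variant that steps within the span of the ensemble drives the gradient to zero almost surely for every $N\ge2$, and we determine its cost on long windows. Suppose that the problem is well observed, that it is affine or has zero residual, and that the linearized dynamics is Lyapunov regular with exponents $\Lambda_1\ge\Lambda_2\ge\cdots$. Then, almost surely and from every starting point near the solution, each digit of accuracy asymptotically costs
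$$\exp\big(T(\Lambda_{N-1}^++\Lambda_N^+)+o(T)\big)$$
iterations on a window of length $T$. On uniformly well-conditioned linear examples, no method with sufficient decrease that steps within the ensemble span has a smaller exponent. The exponent vanishes exactly when $N$ exceeds the number of positive Lyapunov exponents by at least two.

**Key words.** Levenberg–Marquardt method, lower complexity bounds, variational data assimilation, ensemble smoother, Lyapunov exponents, random subspaces

## 1. Introduction

This paper deals with nonlinear least squares problems whose linearized subproblems are solved with a small random ensemble. The main example is weak-constraint 4DVAR, where the unknown is the trajectory of a dynamical system over $T$ time steps. Ensembles remove the need for adjoint codes, but every member costs a model run, so there are far fewer members than unknowns.

Bergou, Gratton, and Vicente [5], building on [1], proved almost sure convergence of a Levenberg–Marquardt method whose gradient models are accurate with a given probability. They applied it to 4DVAR with an ensemble smoother as the linear solver. Their analysis of this application requires an invertible sample covariance. Small ensembles are tested on the Lorenz–63 model, and their theory is left open [5, section 7.6]. Subsequent work provides large-ensemble limits [4] and upper complexity bounds under probabilistic accuracy assumptions [3].

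There are reasons to expect the instabilities of the model to matter. Smoothers that treat a whole window in one update have been seen to perform poorly on chaotic models [11]. Without model error, Kalman filter and smoother covariances collapse onto the unstable–neutral subspace [6, 7], and experiments indicate that an ensemble should be large enough to span it [6]. These results do not say how many iterations a smaller ensemble needs when it is redrawn each time, so that every direction is eventually explored.

We answer this question for the ensembles of [5]. The step of [5] contains a deterministic shift toward the background, and we show that this shift leads to a complexity in $\epsilon$ whose exponent grows with the dimension. Once the shift is removed, the cost is governed by the product of the $(N-1)$st and $N$th singular values of a square root of the prior covariance. We prove a global lower bound, a global upper bound, and a two-sided estimate of the almost sure local rate. All three hold for smooth nonlinear models, the last one at nondegenerate minimizers and with enough regularization. Under the hypotheses in the abstract, they give the exact exponent $\Lambda_{N-1}^++\Lambda_N^+$.

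The method without the shift is a random subspace Gauss–Newton method [9]. On linear problems it is a regularized form of Gaussian sketch-and-project, whose worst-case mean square rate is governed by the smallest eigenvalue of an expected projector [12]. The closest estimates of this eigenvalue are due to Dereziński and Rebrova [10]. They bound it from below through the error of the randomized singular value decomposition, and on both sides when the stable rank exceeds a multiple of the sketch size. Unstable dynamics gives the opposite regime, where the stable rank can tend to one. We estimate the eigenvalue on both sides for every spectrum, up to factors polynomial in the dimension and logarithmic in the condition number. We also show that the almost sure rate of our regularized iteration is no faster than its worst-case mean square rate, up to factors of the same kind.

Section 2 describes the problem and the methods, and section 3 studies the span of a small ensemble. Lower bounds are proved in section 4, and convergence and the local rate in section 5. Section 6 expresses the results in terms of Lyapunov exponents, and section 7 discusses their scope. Two technical proofs are placed in an appendix.

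The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|u\|_A^2=u^\top Au$, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. A standard Gaussian matrix has independent $N(0,1)$ entries. Superscripts on $x$ and $s$ count iterations, and subscripts count time steps.

## 2. The Levenberg–Marquardt method with a small ensemble

### 2.1. The problem and the ensemble

Let $x=[x_0;\dots;x_T]\in\mathbb R^d$, where $x_t\in\mathbb R^n$ and $d=n(T+1)$. The function to be minimized is
$$
f(x)=\tfrac12\|F(x)\|^2=\frac12\Big(\|x_0-x_b\|^2_{B^{-1}}+\sum_{t=1}^T\|x_t-\mathcal M_t(x_{t-1})\|^2_{Q_t^{-1}}+\sum_{t=0}^T\|y_t-\mathcal H_t(x_t)\|^2_{R_t^{-1}}\Big),\tag{1}
$$
and $J$ denotes the Jacobian of $F$. Assumptions 2.1 and 2.2 are in force throughout.

**Assumption 2.1.** The operators $\mathcal M_t$ and $\mathcal H_t$ are twice continuously differentiable on $\mathbb R^n$. The matrices $B,Q_t,R_t$ are positive definite, and $2\le N\le d$.

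The level set $\mathcal L=\{x:f(x)\le f(x^0)\}$ is compact, because the first two terms of (1) bound $x_0,x_1,\dots,x_T$ in turn. Define
$$
L(x)u=[\,u_0;\ u_1-\mathcal M_1'(x_0)u_0;\ \dots;\ u_T-\mathcal M_T'(x_{T-1})u_{T-1}\,]
$$
and $C(x)=L(x)^{-1}D^{1/2}$, where $D=\operatorname{diag}(B,Q_1,\dots,Q_T)$. The first block of $C(x)^{-1}u$ is $B^{-1/2}u_0$, so
$$
\|u_0\|_{B^{-1}}\le\|C(x)^{-1}u\|.\tag{2}
$$

In [5, section 7.3], a member is obtained by sampling background and model errors and propagating them with the linearized model. It therefore equals $C(x)\xi$ with $\xi$ standard Gaussian. The $N$ members are then centered.

Put $r=N-1$, and let the columns of $O\in\mathbb R^{N\times r}$ be an orthonormal basis of the vectors with zero sum. The centered members span the range of $C(x)G$, where $G=[\xi^1,\dots,\xi^N]O$ is again standard Gaussian.

**Assumption 2.2.** The ensemble span at iteration $j$ is $V_j=\operatorname{range}(C(x^j)G_j)$. The matrix $G_j\in\mathbb R^{d\times r}$ is standard Gaussian and independent of the $\sigma$-algebra $\mathcal F_j$ of all that precedes its drawing, including $x^j$.

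Derivatives of the model are thus exact. For affine models, finite differences give the same ensemble.

### 2.2. Two classes of methods

The step of [5, Algorithm 7.1] is $Z_b(x^j)+u$. The vector $Z_b(x)$ is the background increment propagated by the linearized model. We only need that it is a function of $x$ with first block $x_b-x_0$.

The vector $u$ is given by [5, (28), (30), (31)]. The gain and the analysis covariance in these formulas have their columns in $V_j$. Hence $u\in V_j$, whether inverses or pseudoinverses are used.

We call a method *anchored* if, for all $j$,
$$
x^{j+1}=x^j\quad\text{or}\quad x^{j+1}\in x^j+Z_b(x^j)+V_j.\tag{3}
$$
We call it a *subspace method* with constant $\theta>0$ if, for all $j$,
$$
x^{j+1}-x^j\in V_j\quad\text{and}\quad f(x^j)-f(x^{j+1})\ge\theta\|x^{j+1}-x^j\|^2.\tag{4}
$$

The usual acceptance test implies (4). Suppose that $s$ minimizes $g^\top s+\frac12s^\top(A_m+\gamma^2I)s$ over a subspace of $V_j$, where $g$ is arbitrary, $A_m\succeq0$, and $\gamma\ge\gamma_{\min}>0$. The predicted reduction is $\frac12s^\top(A_m+\gamma^2I)s$. Requiring a fraction $\eta_1$ of it gives (4) with $\theta=\eta_1\gamma_{\min}^2/2$. The class therefore allows any gradient model and any update of $\gamma$ above $\gamma_{\min}$, including the probability-dependent update of [5].

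Our upper bounds concern the following member of the class.

**Algorithm 2.1 (Levenberg–Marquardt method in the ensemble span).**

**Initialization.** Fix $x^0$, $\gamma_0>0$, $\eta_1\in(0,1)$, and $\lambda>1$.

**For** $j=0,1,2,\dots$

1. Draw the ensemble, and let $s^j$ minimize $m_j(s)=\frac12\|F(x^j)+J(x^j)s\|^2+\frac12\gamma_j^2\|s\|^2$ over $V_j$.
2. Let $\rho_j=\dfrac{f(x^j)-f(x^j+s^j)}{m_j(0)-m_j(s^j)}$, with $\rho_j=1$ if $s^j=0$.
3. If $\rho_j\ge\eta_1$, take $x^{j+1}=x^j+s^j$ and $\gamma_{j+1}=\gamma_j$. If not, take $x^{j+1}=x^j$ and $\gamma_{j+1}=\lambda\gamma_j$.

Step 1 uses $J(x^j)$ only through its action on the members, so no adjoint is needed.

## 3. The span of a small ensemble

In this section $C$ is any invertible $d\times d$ matrix, with singular values $\sigma_i$. Let $G\in\mathbb R^{d\times r}$ be standard Gaussian, with $1\le r<d$, and let $\Pi$ be the orthogonal projector onto $V=\operatorname{range}(CG)$. We set
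$$
\kappa=r\sqrt{2d},\qquad\chi(C)=\frac{\sigma_r\sigma_{r+1}}{\sigma_d^2},\qquad\ell(C)=1+\log\frac{\sigma_1}{\sigma_d}.
$$

The first lemma bounds the probability that $V$ contains a short vector produced by large background or model errors. It uses the standard reduction of a smallest singular value to distances between columns (see, e.g., [15]).

**Lemma 3.1.** *Let $\mathcal W$ be a fixed subspace of dimension at most $h\in\{0,1\}$, and let $t>0$. Then*
$$
\mathbb P\big(\exists\,u\in V\setminus\{0\},\ w\in\mathcal W:\ \|u+w\|\le t\|C^{-1}u\|\big)\le2r\prod_{i=r+h}^d\min\Big\{1,\frac{\kappa t}{\sigma_i}\Big\}.\tag{5}
$$
*Moreover, $a=\max_{u\in V\setminus\{0\}}\|C^{-1}u\|/\|u\|$ satisfies*
$$
\mathbb E\,a^2\le\frac{8r^3d\,\ell(C)}{\sigma_r\sigma_{r+1}}.\tag{6}
$$

*Proof.* Let $g_1,\dots,g_r$ be the columns of $G$. Let $\Pi_l$ project onto the orthogonal complement of $\mathcal W+\operatorname{span}\{Cg_i:i\ne l\}$. Suppose that the event in (5) occurs with $u=\sum_ic_iCg_i$, and choose $l$ maximizing $|c_l|\|g_l\|$. Then $c_l\neq0$ and
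$$
|c_l|\,\|\Pi_lCg_l\|=\|\Pi_l(u+w)\|\le t\|C^{-1}u\|\le rt\,|c_l|\,\|g_l\|.
$$
Hence $\|\Pi_lCg_l\|\le rt\|g_l\|$ for some $l$.

Fix $l$ and condition on the other columns. This last event depends only on the direction of $g_l$. It is thus independent of $\{\|g_l\|^2\le2d\}$, which has probability at least $1/2$. Its probability is consequently at most $2\,\mathbb P(\|\Pi_lCg_l\|\le\kappa t)$.

The matrix $C-\Pi_lC$ has rank at most $r-1+h$, so $\sigma_i(\Pi_lC)\ge\sigma_{i+r-1+h}$. It follows that
$$\|\Pi_lCg_l\|^2\ge\sum_{i=r+h}^d\sigma_i^2\xi_i^2$$
with independent standard normal variables $\xi_i$. Now $\mathbb P(|\xi_i|\le y)\le\min\{1,y\}$, and a union bound over $l$ gives (5).

For (6), take $h=0$ and $t=1/y$, and keep the first two factors of the product. Since $a\le1/\sigma_d\le\kappa/\sigma_d$,
$$
\mathbb E\,a^2=\int_0^{\kappa/\sigma_d}2y\,\mathbb P(a\ge y)\,dy
\le\int_0^{\kappa/\sigma_{r+1}}\frac{4r\kappa}{\sigma_r}\,dy+\int_{\kappa/\sigma_{r+1}}^{\kappa/\sigma_d}\frac{4r\kappa^2}{\sigma_r\sigma_{r+1}}\frac{dy}y.
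$$
The right-hand side equals $8r^3d\,(1+\log(\sigma_{r+1}/\sigma_d))/(\sigma_r\sigma_{r+1})$. ∎

The next result shows that $\sigma_r\sigma_{r+1}$ is the right scale. One can always combine the members so as to cancel the first $r-1$ singular directions. With probability of order $\sigma_{r+1}/\sigma_r$, the same combination nearly cancels the next one, and these rare ensembles supply the lower bound.

**Proposition 3.1.** *For every invertible $C$ and every $1\le r<d$,*
$$
\frac1{3d\,\chi(C)}\le\lambda_{\min}(\mathbb E\,\Pi)\le\frac{8r^3d\,\ell(C)}{\chi(C)}.
$$

*Proof.* By orthogonal invariance we may take $C=\operatorname{diag}(\sigma_i)$. For $u\in V$ one has $|u_d|\le\sigma_d\|C^{-1}u\|\le\sigma_da\|u\|$. Thus $\Pi_{dd}\le\sigma_d^2a^2$, and (6) gives the upper bound.

Changing the sign of a row of $G$ preserves its law, so $\mathbb E\,\Pi$ is diagonal. Fix $i$. Let $\mathcal I=\{1,\dots,r\}\setminus\{i\}$ if $i\le r$, and $\mathcal I=\{1,\dots,r-1\}$ if $i>r$.

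Choose a unit vector $c$ that is orthogonal to the rows of $G$ indexed by $\mathcal I$ and depends only on them. The vector $u=CGc$ vanishes on $\mathcal I$. Its other entries are $\sigma_l\xi_l$, with independent standard normal $\xi_l$. Also, $\Pi_{ii}\ge u_i^2/\|u\|^2$.

If $i\le r$, then $\sigma_i$ is the largest of the remaining weights. By symmetry $\mathbb E\,\Pi_{ii}\ge1/d$, which suffices because $\chi(C)\ge1$.

If $i>r$, consider the event $|\xi_r|\le\sigma_{r+1}/\sigma_r$, whose probability is at least $\frac23\sigma_{r+1}/\sigma_r$. On it, $\|u\|^2\le\sigma_{r+1}^2(1+Z)$, where $Z=\sum_{l>r}\xi_l^2$. The Cauchy–Schwarz inequality gives
$$
\mathbb E\frac{\xi_i^2}{1+Z}\ge\frac{(\mathbb E\,\xi_i^2)^2}{\mathbb E[\xi_i^2(1+Z)]}=\frac1{d-r+3}\ge\frac1{2d}.
$$
By independence,
$$\mathbb E\,\Pi_{ii}\ge\frac{2\sigma_{r+1}}{3\sigma_r}\cdot\frac{\sigma_d^2}{\sigma_{r+1}^2}\cdot\frac1{2d}=\frac1{3d\,\chi(C)}.\qquad∎$$

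## 4. Lower bounds on the number of iterations

### 4.1. Anchored methods

We first bound the probability of reaching a small set on which the initial state differs from the background. Apart from (3), the method may choose its steps in any way, even with full knowledge of $f$.

**Theorem 4.1.** *Consider an anchored method whose iterates stay in a set $\mathcal X$, and suppose that $\underline\sigma_i=\inf_{x\in\mathcal X}\sigma_i(C(x))>0$. Let $\mathcal A$ be a Borel set that lies in a ball of radius $\epsilon$ and does not contain $x^0$. If $\|x_0-x_b\|_{B^{-1}}\ge\delta>0$ on $\mathcal A$, then*
$$
\mathbb P(x^j\in\mathcal A\text{ for some }j\le K)\le2rK\prod_{i=N}^d\min\Big\{1,\frac{\kappa\epsilon}{\delta\,\underline\sigma_i}\Big\}.
$$

*Proof.* Let $\bar x$ be the center of the ball, and suppose that $x^{j+1}$ is the first iterate in $\mathcal A$. Then $x^{j+1}=x^j+Z_b(x^j)+u$ with $u\in V_j$. Its first block is $x_b+u_0$, so (2) gives $\|C(x^j)^{-1}u\|\ge\delta$.

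Also $\|u+w\|\le\epsilon$, where $w=x^j+Z_b(x^j)-\bar x$ is $\mathcal F_j$-measurable. Apply (5) conditionally on $\mathcal F_j$, with $\mathcal W=\operatorname{span}\{w\}$, $h=1$, and $t=\epsilon/\delta$. Summing over $j<K$ completes the proof. ∎

If the method never increases $f$, one may take $\mathcal X=\mathcal L$, and $\underline\sigma_d>0$ by compactness. Let $x^*\ne x^0$ be a minimizer with $x_0^*\ne x_b$, and take $\delta=\frac12\|x^*_0-x_b\|_{B^{-1}}$. For small $\epsilon$, the probability of coming within $\epsilon$ of $x^*$ in $K$ iterations is $O(K\epsilon^{d-N+1})$. Success with probability $1/2$ therefore requires
$$
K=\Omega\big(\epsilon^{-(d-N+1)}\big).\tag{7}
$$

### 4.2. Subspace methods

Without the shift, small corrections can accumulate over the iterations. The decrease condition in (4) limits how fast they do so.

**Theorem 4.2.** *Every subspace method with constant $\theta$ satisfies*
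$$
\mathbb E\max_{j\le K}\|x_0^j-x_0^0\|_{B^{-1}}^2\le K\,\frac{8r^3d\,f(x^0)}{\theta}\,\max_{x\in\mathcal L}\frac{\ell(C(x))}{\sigma_{N-1}(C(x))\,\sigma_N(C(x))}.
$$

*Proof.* Let $a_j$ be the variable $a$ of Lemma 3.1 for $C(x^j)$ and $G_j$. By (2),
$$\|x_0^{j+1}-x_0^j\|_{B^{-1}}\le a_j\|x^{j+1}-x^j\|.$$
By (4) and $f\ge0$, the iterates stay in $\mathcal L$ and $\sum_j\|x^{j+1}-x^j\|^2\le f(x^0)/\theta$. The Cauchy–Schwarz inequality then gives, for every realization,
$$
\max_{j\le K}\|x_0^j-x_0^0\|^2_{B^{-1}}\le\frac{f(x^0)}\theta\sum_{j<K}a_j^2.
$$
It remains to bound $\mathbb E(a_j^2\mid\mathcal F_j)$ by (6). ∎

## 5. Global convergence and the local rate

### 5.1. Global convergence

We now show that the same product of singular values bounds the cost of Algorithm 2.1 from above. Given Proposition 3.1, the argument is the usual one for random subspace methods.

Let $\kappa_J$ bound $\|J\|$ on $\mathcal L$. Let $\nu>0$ bound $\|\nabla^2f\|$ at all points within distance $\sqrt{2f(x^0)}/\gamma_0$ of $\mathcal L$. Put
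$$
\bar\gamma^2=\max\{\gamma_0^2,\lambda^2\nu\},\qquad n_u=\max\{0,\lceil\log_\lambda(\sqrt\nu/\gamma_0)\rceil\},\qquad\bar\chi=\max_{x\in\mathcal L}\chi(C(x)).
$$

**Theorem 5.1.** *The iterates of Algorithm 2.1 satisfy*
$$
\mathbb E\sum_{j\ge0}\|\nabla f(x^j)\|^2\le6d\,\bar\chi\,f(x^0)\Big(\frac{\kappa_J^2+\bar\gamma^2}{\eta_1}+n_u\kappa_J^2\Big).\tag{8}
$$
*In particular, $\nabla f(x^j)\to0$ almost surely. The expected number of iterations with $\|\nabla f(x^j)\|>\epsilon$ is at most $\epsilon^{-2}$ times the right-hand side of (8).*

*Proof.* From $\frac12\gamma_j^2\|s^j\|^2\le m_j(s^j)\le f(x^j)$ we get $\|s^j\|\le\sqrt{2f(x^0)}/\gamma_0$. If $\gamma_j^2\ge\nu$, Taylor's theorem gives $f(x^j+s^j)\le m_j(s^j)$, and the step is accepted. Thus $\gamma_j\le\bar\gamma$, and at most $n_u$ steps are rejected.

Let $v_j$ be the projection of $\nabla f(x^j)$ onto $V_j$. Comparing $s^j$ with $-v_j/(\kappa_J^2+\bar\gamma^2)$ shows that
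$$m_j(0)-m_j(s^j)\ge\frac{\|v_j\|^2}{2(\kappa_J^2+\bar\gamma^2)}.$$
We use this inequality for accepted steps, and $\|v_j\|^2\le2\kappa_J^2f(x^0)$ for rejected ones. This yields
$$
\sum_j\|v_j\|^2\le2f(x^0)\Big(\frac{\kappa_J^2+\bar\gamma^2}{\eta_1}+n_u\kappa_J^2\Big).
$$
Proposition 3.1 gives $\mathbb E(\|v_j\|^2\mid\mathcal F_j)\ge\|\nabla f(x^j)\|^2/(3d\bar\chi)$, and (8) follows. ∎

### 5.2. The almost sure local rate

Theorem 4.2 leaves room for fast convergence once the initial state is nearly correct. We rule this out for Algorithm 2.1.

**Assumption 5.1.** The point $x^*$ is stationary. For some $q\in(0,1/2]$, the matrices $A=\nabla^2f(x^*)$ and $S=J(x^*)^\top J(x^*)+\gamma_0^2I$ satisfy
$$qS\preceq A\preceq(1-q)S.$$

This holds at any minimizer with positive definite Hessian if $\gamma_0$ is large enough. If $F$ is affine or $F(x^*)=0$, it holds for every $\gamma_0>0$, since then $A=J(x^*)^\top J(x^*)\succ0$. Define
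$$
C_*=S^{1/2}C(x^*),\qquad\chi_*=\chi(C_*),\qquad\ell_*=\ell(C_*)+\log(1/q),\qquad W=S^{-1/2}A^{1/2}.
$$
The numbers $\chi_*$ and $\chi(C(x^*))$ differ by a factor of at most the condition number of $S$.

Let $\Pi$ project onto $\operatorname{range}(C_*G)$. In the variable $e=A^{1/2}(x-x^*)$, the iteration linearized at $x^*$ is multiplication by
$$
\Theta=I-W^\top\Pi W.
$$
Since $qI\preceq W^\top W\preceq(1-q)I$, we have $qI\preceq\Theta\preceq I$. By Proposition 3.1, $\mu=\lambda_{\min}(\mathbb E[I-\Theta])$ satisfies
$$
\frac q{3d\chi_*}\le\mu\le\frac{8r^3d\,\ell_*}{\chi_*}.\tag{9}
$$

The next lemma says that one iteration rarely leaves the error almost orthogonal to a prescribed direction. We postpone its proof to the appendix. The constants $c_0,c_1,c_2,c_3$ in this paper are absolute.

**Lemma 5.1.** *Under Assumption 5.1, all unit vectors $v$ and $e$ satisfy*
$$\mathbb E[-\log|v^\top\Theta e|]\le c_1rd\,\ell_*.$$

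We use it to limit the progress made in about $1/\mu$ iterations, uniformly in the direction of the error.

**Lemma 5.2.** *Let Assumption 5.1 hold, let $\Theta_0,\Theta_1,\dots$ be independent copies of $\Theta$, and let $b=\lfloor1/(8\mu)\rfloor$. Then*
$$
\psi:=\sup_{\|e\|=1}\mathbb E\big[-\log\|\Theta_b\cdots\Theta_1\Theta_0e\|\big]\le c_2rd\,\ell_*.
$$

*Proof.* Note first that $0\le\psi\le(b+1)\log(1/q)<\infty$.

Let $z$ be a unit eigenvector of $\mathbb E[I-\Theta]$ for the eigenvalue $\mu$. Put $z_0=z$ and, for $i\ge1$,
$$z_i=\Theta_iz_{i-1},\qquad\alpha_i=z^\top(I-\Theta_i)z.$$
The Cauchy–Schwarz inequality for the form $I-\Theta_i$, together with $\Theta_i^2\preceq\Theta_i$, gives
$$
|z^\top(z_i-z_{i-1})|^2\le\alpha_i\,z_{i-1}^\top(I-\Theta_i)z_{i-1}\le\alpha_i\big(\|z_{i-1}\|^2-\|z_i\|^2\big).
$$
Taking square roots, summing, and applying Cauchy–Schwarz once more, we obtain
$$
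\|z_j\|\ge z^\top z_j\ge1-(\alpha_1+\dots+\alpha_j)^{1/2}.\tag{10}
$$

Let $\tau$ be the smaller of $b$ and the first index $j$ with $\alpha_1+\dots+\alpha_j>1/4$. Markov's inequality gives $\mathbb P(\tau<b)\le4b\mu\le1/2$.

Let $Y=\Theta_\tau\cdots\Theta_1$, with $Y=I$ if $b=0$. Then $\|Y\|\ge q/2$, by (10) at $j=\tau-1$ and $\Theta_\tau\succeq qI$. A leading right singular vector $v$ of $Y$ is independent of $\Theta_0$, and $\|Y\Theta_0e\|\ge\|Y\|\,|v^\top\Theta_0e|$. Lemma 5.1 therefore yields
$$
\mathbb E[-\log\|Y\Theta_0e\|]\le\log(2/q)+c_1rd\,\ell_*.
$$

Given the history up to the stopping time $\tau$, the remaining $b-\tau$ factors are independent copies of $\Theta$. Appending further factors cannot increase the norm. Their conditional expected contribution to $-\log\|\cdot\|$ is thus at most $\psi$, and it is zero when $\tau=b$. Hence
$$\psi\le\log(2/q)+c_1rd\,\ell_*+\psi/2,$$
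which proves the lemma. ∎

**Theorem 5.2.** *Let Assumption 5.1 hold. There is a neighborhood $\mathcal N$ of $x^*$, equal to $\mathbb R^d$ when $F$ is affine, such that for every $x^0\in\mathcal N\setminus\{x^*\}$ the iterates of Algorithm 2.1 satisfy, almost surely,*
$$
\frac q{6d\,\chi_*}\le\liminf_{j\to\infty}\frac{-\log\|x^j-x^*\|}j\le\limsup_{j\to\infty}\frac{-\log\|x^j-x^*\|}j\le\frac{c_3r^4d^2\ell_*^2}{\chi_*}.\tag{11}
$$

*Proof.* Write $S(x)=J(x)^\top J(x)+\gamma_0^2I$. Choose a ball around $x^*$ such that $\frac12A\preceq\nabla^2f(y)\preceq S(x)$ for all $x,y$ in it. A step computed at $x$ has norm at most $\|\nabla f(x)\|/\gamma_0^2$.

Let $\mathcal N$ be the part of the ball where $f\le f(x^*)+\omega$, with $\omega>0$ so small that every step from $\mathcal N$ ends in the ball. On $\mathcal N$ one has $f(x^j+s^j)\le m_j(s^j)$. All steps are then accepted, $\gamma_j=\gamma_0$, and the iterates remain in $\mathcal N$. Theorem 5.1 implies that $x^j\to x^*$ almost surely.

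The errors $e_j=A^{1/2}(x^j-x^*)$ obey $e_{j+1}=\Theta(x^j,G_j)e_j$, where, with $U=C(x)G$,
$$
\Theta(x,G)=I-A^{1/2}U\big(U^\top S(x)U\big)^{-1}U^\top\Big(\int_0^1\nabla^2f(x^*+t(x-x^*))\,dt\Big)A^{-1/2}.
$$
This matrix is a continuous function of $x$ and of the range of $G$, which varies in a compact Grassmannian. Hence $\Theta(x,G)\to\Theta(x^*,G)$ uniformly in $G$ as $x\to x^*$.

The matrices $\Theta_j=\Theta(x^*,G_j)$ are independent copies of $\Theta$. After reducing $\omega$, all $\Theta(x,G)$ with $x\in\mathcal N$ are invertible, so $e_j\ne0$ for all $j$. If $F$ is affine, all of this holds with $\mathcal N=\mathbb R^d$.

For $j$ a multiple of $b+1$, define
$$
X_j=\log\frac{\|\Theta_{j+b}\cdots\Theta_je_j\|}{\|e_j\|}\in[(b+1)\log q,\ 0].
$$
Uniform convergence gives $\log(\|e_{j+b+1}\|/\|e_j\|)=X_j+o(1)$ almost surely. Lemma 5.2 gives $\mathbb E(X_j\mid\mathcal F_j)\ge-\psi$. Within a block, $\log\|e_j\|$ changes by a bounded amount. The strong law for bounded martingale differences now shows that
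$$
\limsup_{j\to\infty}\frac{-\log\|e_j\|}j\le\frac\psi{b+1}\le8\mu\psi.
$$

For the other direction, every unit vector $e$ satisfies
$$\mathbb E\log\|\Theta e\|\le\tfrac12\log\mathbb E[e^\top\Theta e]\le\tfrac12\log(1-\mu)\le-\mu/2.$$
The same argument with blocks of length one bounds the lower limit from below by $\mu/2$. Inserting (9) and Lemma 5.2 gives (11). ∎

## 6. Application to unstable dynamics

### 6.1. The cost in terms of Lyapunov exponents

From now on $n$, $N$, and the algorithmic constants are fixed, and $T\to\infty$.

**Assumption 6.1.** The matrices $B$, $Q_t$, and their inverses are uniformly bounded. The sequence $M_1,M_2,\dots$ of invertible $n\times n$ matrices is bounded and Lyapunov regular. That is, with $\Phi_t=M_t\cdots M_1$, there are a basis $v_1,\dots,v_n$ and real numbers $\Lambda_1\ge\dots\ge\Lambda_n$ such that
$$
\frac1t\log\|\Phi_tv_i\|\to\Lambda_i,\qquad\frac1t\log|\det\Phi_t|\to\sum_{i=1}^n\Lambda_i.
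$$

Constant sequences are regular. By Oseledets' theorem, so are the Jacobians of a $C^1$ diffeomorphism along almost every orbit, for any compactly supported invariant probability measure [2].

We put $\Lambda_i^+=\max\{\Lambda_i,0\}$ for $i\le n$, and $\Lambda_i^+=0$ for $i>n$. The appendix contains the proof of the following lemma.

**Lemma 6.1.** *Let Assumption 6.1 hold, and let $C=L^{-1}D^{1/2}$ be built from $M_1,\dots,M_T$. Then*
$$\max_{1\le i\le d}|\log\sigma_i(C)-T\Lambda_i^+|=o(T).$$

We call the problems *well observed* if $\|J(x^*)\|$ and $\|(J(x^*)^\top J(x^*))^{-1}\|$ are at most $e^{o(T)}$. Under Assumption 6.1, this is so when all $\mathcal H_t$ and $R_t$ are fixed positive multiples of the identity, as in [5, section 7.7].

**Theorem 6.1.** *Let Assumption 6.1 hold. For each $T$, let $x^*$ minimize (1), with $\mathcal M_t'(x^*_{t-1})=M_t$ for $1\le t\le T$. Suppose that the problems are well observed, and that either $F$ is affine or $F(x^*)=0$.*

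*Then there is a neighborhood of $x^*$, depending on $T$ and equal to $\mathbb R^d$ in the affine case, with the following property. From every $x^0\ne x^*$ in it, almost surely, the lower and upper limits of $-j^{-1}\log\|x^j-x^*\|$ for Algorithm 2.1 are both*
$$
\exp\big(-T(\Lambda_{N-1}^++\Lambda_N^+)+o(T)\big).
$$
*The $o(T)$ terms have a deterministic bound that does not depend on $x^0$.*

*Proof.* Here $A=J(x^*)^\top J(x^*)$ and $S=A+\gamma_0^2I$. Assumption 5.1 holds with
$$
q=\min\Big\{\frac{\lambda_{\min}(A)}{\lambda_{\min}(A)+\gamma_0^2},\ \frac{\gamma_0^2}{\|A\|+\gamma_0^2}\Big\}=e^{o(T)},
$$
and $S$ has condition number $e^{o(T)}$. By Lemma 6.1, $\log\chi_*=T(\Lambda_{N-1}^++\Lambda_N^+)+o(T)$ and $\ell_*=O(T)$. Since $d=O(T)$, both ends of (11) have the stated form. ∎

If exactly $k$ Lyapunov exponents are positive, the cost of a digit is therefore exponential in $T$ for $N\le k+1$ and subexponential for $N\ge k+2$.

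### 6.2. A well-conditioned example

The next example shows that the exponent is not due to the particular rules of Algorithm 2.1. Given any sequence $(M_t)$ as in Assumption 6.1, take
$$
\mathcal M_t(x)=M_tx,\quad\mathcal H_t(x)=x,\quad B=Q_t=R_t=I,\quad y_t=0,\quad\|x_b\|=1,\quad x^0=[x_b;0;\dots;0].\tag{12}
$$
The Hessian is $I+L^\top L$. Its condition number and $f(x^0)$ are bounded independently of $T$. Levenberg–Marquardt with exact full-space steps thus reaches any fixed gradient tolerance in a number of iterations bounded independently of $T$.

**Theorem 6.2.** *For problem (12), let $K^*$ be the first $j$ with $\|\nabla f(x^j)\|\le1/2$.*

*(i) Every anchored method satisfies, for all $K$,*
$$\mathbb P(K^*\le K)\le K\exp\Big(-T\sum_{i\ge N}\Lambda_i^++o(T)\Big).$$

*(ii) Every subspace method with a constant $\theta$ independent of $T$ satisfies, for all $K$,*
$$\mathbb P(K^*\le K)\le K\exp\big(-T(\Lambda_{N-1}^++\Lambda_N^+)+o(T)\big).$$

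*(iii) Algorithm 2.1 satisfies*
$$\mathbb E\,K^*\le\exp\big(T(\Lambda_{N-1}^++\Lambda_N^+)+o(T)\big).$$

*The $o(T)$ terms do not depend on $K$.*

*Proof.* One has
$$
x^\top\nabla f(x)=\|x\|^2+x_0^\top(x_0-x_b)+\sum_{t=1}^T\|x_t-M_tx_{t-1}\|^2,
$$
and hence
$$\|\nabla f(x)\|\ge\|x\|-\|x_0-x_b\|\ge1-2\|x_0-x_b\|.$$
On $\mathcal A=\{x:\|\nabla f(x)\|\le1/2\}$ we therefore have $\|x_0-x_b\|\ge1/4$. Since $\nabla^2f\succeq I$, this set lies in the ball of radius $1/2$ around the minimizer. The matrix $C$ does not depend on $x$, and its singular values are given by Lemma 6.1.

For (i), apply Theorem 4.1 with $\mathcal X=\mathbb R^d$, $\epsilon=1/2$, and $\delta=1/4$, keeping only the factors with $i\le n$.

For (ii), use $x_0^0=x_b$, Theorem 4.2, and Markov's inequality.

For (iii), apply Theorem 5.1. The quantities $\kappa_J$, $\nu$, and $f(x^0)$ are bounded independently of $T$. ∎

The example also shows why the probabilistic hypotheses of [5] are hard to meet within the ensemble span. For large $\gamma$, an accurate gradient model and Cauchy decrease produce a step whose cosine with $-\nabla f$ is bounded away from zero.

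In (12), $g=\nabla f(x^0)$ vanishes outside its first two blocks. As $C$ is block lower triangular, $\|C^\top g\|=O(\|g\|)$. Now $|g^\top u|\le\|C^\top g\|\,\|C^{-1}u\|$, so (5) gives, for every fixed $\vartheta>0$,
$$
\mathbb P\big(\exists\,u\in V_0\setminus\{0\}:\ |g^\top u|\ge\vartheta\|g\|\|u\|\big)\le\exp\Big(-T\sum_{i\ge N-1}\Lambda_i^++o(T)\Big).
$$

### 6.3. The Lorenz–63 experiment

The test in [5, section 7.7] has $n=3$ and $T=40$, and its smallest ensemble has $N=4$. Numerically, the Lorenz–63 model has a single positive exponent, so the threshold $k+2$ equals three. All the ensembles tested lie above it, and that experiment does not probe the exponential regime.

The bound (7) needs no instability. For descent methods with exact derivatives, $d=123$, and $N=4$, it reads $\Omega(\epsilon^{-120})$. It concerns the limit $\epsilon\to0$ and is compatible with the large initial decrease of $f$ reported in [5].

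## 7. Conclusions

We have examined how far the ensemble Levenberg–Marquardt method of [5] extends to small ensembles. With the original anchored step, descent methods suffer from the dimension-dependent bound (7). With steps in the ensemble span, two members suffice for the gradient to vanish almost surely.

For well-observed, Lyapunov regular problems that are affine or have zero residual, the local cost of the latter method has the exact exponent $\Lambda_{N-1}^++\Lambda_N^+$. On the examples (12), no subspace method does better. This obstruction differs from the nonconvergence result of Huang and Zhang [13] for probabilistic direct search, which concerns a probability threshold tied to the step size update. Ours holds for every update of a regularization parameter that stays bounded away from zero.

The results concern fresh prior ensembles, propagated with exact derivatives and assimilated in one update. They do not cover sequential smoothers such as that of [14], localization, hybrid covariances, or the reuse of earlier directions. We do not claim that the bounds for anchored methods are attained. For nonlinear problems with nonzero residual, Theorem 5.2 still applies under Assumption 5.1, but it involves the singular values along the minimizer, which we have not related to the exponents of the true orbit.

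## Appendix

*Proof of Lemma 5.1.* We use the Carbery–Wright inequality [8, Theorem 8] in the following form. There is an absolute constant $c_0\ge1$ such that every nonzero real polynomial $p$ of degree at most $m\ge1$ in independent standard normal variables satisfies
$$\mathbb P(|p|\le t\,\mathbb E|p|)\le c_0m\,t^{1/m}\qquad(t>0).$$
Putting $t=e^{-y}$ and integrating $\min\{1,c_0me^{-y/m}\}$ over $y>0$ gives
$$
\mathbb E\log|p|\ge\log\mathbb E|p|-m\big(1+\log(c_0m)\big).\tag{13}
$$

Scaling $C_*$ does not change $\Theta$, so assume that $\sigma_d(C_*)=1$ and write $\sigma=\sigma_1(C_*)$. For $U\in\mathbb R^{d\times r}$ of full rank, let
$$
\Pi_U=U(U^\top U)^{-1}U^\top,\qquad\phi(U)=v^\top(I-W^\top\Pi_UW)e,\qquad p(U)=\det(U^\top U)\,\phi(U).
$$
Then $|\phi|\le1$, and $p$ is a polynomial of degree at most $2r$. We must bound $\mathbb E[-\log|\phi(C_*G)|]$.

Consider first $U=G$. The entry $(\Pi_G)_{11}$ has the $\mathrm{Beta}(r/2,(d-r)/2)$ law. Using also $\Pi_G^2=\Pi_G$ and symmetry, we find
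$$
\operatorname{Var}(\Pi_G)_{11}=\frac{2r(d-r)}{d^2(d+2)},\qquad\operatorname{Var}(\Pi_G)_{12}=\frac{r(d-r)}{d(d-1)(d+2)}.
$$
Both variances are at least $1/(2d^2)$, and the two entries are uncorrelated by sign symmetry.

Rotate so that $We$ lies on the first coordinate axis and $Wv$ in the plane of the first two. Since $\|We\|^2\ge q$ and $\|Wv\|^2\ge q$,
$$
\mathbb E|\phi(G)|\ge\mathbb E\,\phi(G)^2\ge\operatorname{Var}\big((Wv)^\top\Pi_GWe\big)\ge\frac{q^2}{2d^2}.
$$
The matrices $G^\top G$ and $\Pi_G$ are independent, and $\mathbb E\det(G^\top G)=d!/(d-r)!\ge1$. Hence $\mathbb E|p(G)|\ge q^2/(2d^2)$.

Because $\|C_*^{-1}\|=1$ and $|\det C_*|\le\sigma^d$, the density of $C_*G$ is everywhere at least $\sigma^{-rd}$ times that of $G$. Therefore
$$
\mathbb E|p(C_*G)|\ge\sigma^{-rd}\frac{q^2}{2d^2}.
$$
For $U=C_*G$, the inequalities of Hadamard and Jensen give $\mathbb E\log\det(U^\top U)\le r\log(d\sigma^2)$. Applying (13) to $G\mapsto p(C_*G)$, we conclude that
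$$
\mathbb E[-\log|\phi(C_*G)|]\le r\log(d\sigma^2)+rd\log\sigma+\log\frac{2d^2}{q^2}+2r\big(1+\log(2c_0r)\big).
$$
Each term is at most an absolute constant times $rd\,\ell_*$. ∎

*Proof of Lemma 6.1.* The argument is the usual splitting of a Green's function along stable and unstable directions. Since $D$ and $D^{-1}$ are bounded, we may take $D=I$.

Let $v_i(t)=\Phi_tv_i$, with $\Phi_0=I$, and let $w_1(t),\dots,w_n(t)$ be the dual basis. Hadamard's inequality and regularity give
$$
\|w_i(t)\|\le\frac{\prod_{l\ne i}\|v_l(t)\|}{|\det[v_1(t),\dots,v_n(t)]|}=e^{-t\Lambda_i+o(t)}.
$$
Thus there is $\beta_T=e^{o(T)}$ such that
$$
\|v_i(t)w_i(s)^\top\|\le\beta_Te^{\Lambda_i(t-s)}\qquad(0\le s,t\le T).\tag{14}
$$
The $(t,s)$ block of $C=L^{-1}$ is $\Phi_t\Phi_s^{-1}=\sum_iv_i(t)w_i(s)^\top$ for $t\ge s$, and zero otherwise.

Fix $l$. For each $i<l$ with $\Lambda_i^+>0$, subtract from $C$ the rank-one matrix whose blocks are $v_i(t)w_i(s)^\top$ for all $t$ and $s$. What remains of the $i$th term is supported on $t<s$, and by (14) its blocks have norm at most $\beta_T$. The blocks of every other term have norm at most $\beta_Te^{T\Lambda_l^+}$. We have subtracted a matrix of rank at most $l-1$, so
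$$\sigma_l(C)\le d\,\beta_Te^{T\Lambda_l^+}.$$

Conversely, $\sigma_l(C)\ge1/\|L\|\ge1/(1+\sup_t\|M_t\|)$, which settles the case $\Lambda_l^+=0$.

If $\Lambda_l^+>0$, every $y\in\operatorname{span}\{v_1,\dots,v_l\}$ satisfies $y=\sum_{i\le l}v_i(0)w_i(T)^\top\Phi_Ty$. By (14), $\|y\|\le n\beta_Te^{-T\Lambda_l}\|\Phi_Ty\|$. Since $\Phi_T$ is a submatrix of $C$,
$$\sigma_l(C)\ge\sigma_l(\Phi_T)\ge\frac{e^{T\Lambda_l}}{n\beta_T}.\qquad∎$$
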